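# Six Neighbours per Taper: A Sharp Existence Threshold for Whittle Estimation of Independent Point Processes on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike train experiments often record more neurons than trials, so that the multi-taper periodogram is singular and the Whittle likelihood has no maximiser. One remedy is a penalty. Another is to restrict the inverse spectral density matrix to a sparse graph. We determine how far the second remedy can go on its own, in the Gaussian limit of long recordings. We consider $p$ independent processes, $m$ tapers, and an Erdős–Rényi graph of mean degree $d$ drawn independently of the data. Suppose that $m$ exceeds a fixed power of $\log p$, that $m=p^{o(1)}$, and that $d/m\to\gamma$. The probability that the graph-constrained estimator exists then tends to one if $\gamma<6$ and to zero if $\gamma>6$. At the threshold there are three parameters for each real observation. The non-existence result extends to $m$ within a polylogarithmic factor of $p$. The existence result extends to every graph of maximum degree at most $(6-\varepsilon)m$ and sufficiently large girth.

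**Keywords:** Inverse spectral density matrix; Multivariate point process; Maximum likelihood threshold; Matrix completion.

## 1 Introduction

Let $\mathbf N(t)$ be a stationary $p$-variate point process with spectral density matrix $S(\omega)$. The zeros of $\Theta(\omega)=S(\omega)^{-1}$ are the missing edges of its partial coherence graph (Dahlhaus, 2000). Given the periodogram $\hat S$, averaged over $m$ tapers at a fixed frequency, it is natural to estimate $\Theta$ from the Whittle loss
$$
\mathcal L(\Theta)=-\log\det\Theta+\operatorname{Tr}(\hat S\Theta).
$$

When $m<p$ this loss has no minimiser. Pinkney et al. (2024) therefore add a Ridge or a Lasso penalty; see Deb et al. (2024) and Wang et al. (2026) for related work on time series. The graph recovery theorem of Pinkney et al. uses order $d^2\log p$ tapers for a graph of degree $d$. Its proof passes through an oracle estimator which is given the edge set, but is still penalised. This leaves a basic question open. Once a graph has been imposed, how few tapers can be used before the penalty becomes indispensable?

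For real Gaussian data, the sample size at which the constrained estimator exists with probability exactly one is called the maximum likelihood threshold. It lies between the clique number and one plus the treewidth (Buhl, 1993). Finer bounds come from algebraic geometry and rigidity theory (Uhler, 2012; Gross and Sullivant, 2018; Blekherman and Sinn, 2019; Bernstein et al., 2024). The main upper bound, the generic completion rank, cannot fall below the parameter count of about $d/2$. These results do not locate the point at which existence changes from likely to unlikely, as Candès and Sur (2020) did for logistic regression.

The question is also one of matrix completion, since the estimator fails to exist if the entries of $\hat S$ on the graph determine $\hat S$ among positive semi-definite matrices. The guarantees known to us for exact convex completion require $d/m$ to be at least of order $\log p$ (Candès and Recht, 2009; Candès and Tao, 2010; Ding and Chen, 2020). Sharp constants are known when entries are replaced by dense Gaussian measurements. At small relative rank, three such measurements are needed per degree of freedom (Candès and Recht, 2013; Donoho et al., 2013; Amelunxen et al., 2014).

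Here we prove that the transition occurs at $m=d/6$, for independent processes in the Gaussian limit and an Erdős–Rényi graph, with $m$ between a power of $\log p$ and $p^{o(1)}$. In this range we thus remove the logarithmic factor for positive semi-definite completion, and show that sampled entries, together with the diagonal, obey the same constant of three. We know of no earlier sharp transition for the existence of a Gaussian graphical estimator on random graphs of growing degree.

## 2 Preliminaries

### 2.1 The Multi-Taper Periodogram

Split $(0,T]$ into $m$ equal intervals, and let the columns of $X\in\mathbb C^{p\times m}$ be the mean-corrected Fourier transforms on these intervals at a frequency $\omega\ne0$. Then $\hat S=XX^H/m$. Under mixing conditions, the columns converge in law to independent $\mathcal N_C(0,S(\omega))$ vectors as $T\to\infty$ (Brillinger, 1972). Like Pinkney et al. (2024), we work in this limit.

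**Assumption 2.1.** The columns of $X$ are independent $\mathcal N_C(0,S)$ vectors, where $S$ is diagonal and positive definite.

This covers independent Poisson processes with arbitrary positive rates. Remark 3.1 gives two extensions.

### 2.2 The Graph-Constrained Estimator

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal H_G$ be the space of Hermitian matrices whose off-diagonal entries vanish outside the edges of $G$. Two matrices *agree on $G$* if they have the same diagonal and the same entries on the edges.

**Definition 2.1.** For $\lambda\ge0$, the graph-constrained estimator is
$$
\hat\Theta_{G,\lambda}=\arg\min\{\mathcal L(\Theta)+\lambda\operatorname{pen}(\Theta):\Theta\in\mathcal H_G,\ \Theta\succ0\},
$$
where $\operatorname{pen}(\Theta)$ is $\sum_{i,j}|\Theta_{ij}|$ (Lasso) or $\operatorname{Tr}\Theta$ (Ridge).

It always exists for $\lambda>0$. For $\lambda=0$ there is a classical criterion.

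**Lemma 2.1.** The estimator $\hat\Theta_{G,0}$ exists if and only if there is no non-zero $\Omega\succeq0$ in $\mathcal H_G$ with $\Omega X=0$.

*Proof.* Given such an $\Omega$, we have $\mathcal L(I+t\Omega)\to-\infty$. If there is none, compactness gives $c>0$ with $\operatorname{Tr}(\hat S\Theta)\ge c\operatorname{Tr}\Theta$ on the feasible set, so the sublevel sets of $\mathcal L$ are compact. ∎

The criterion is unchanged when the rows of $X$ are rescaled, so we take $S=I$ in the proofs.

## 3 Existence of the Graph-Constrained Estimator

We write $\mathcal G(p,d/p)$ for the random graph in which each edge is present independently with probability $d/p$. All limits are as $p\to\infty$.

### 3.1 A Lower Bound on the Number of Tapers

**Proposition 3.1.** There is an absolute constant $C_0\ge10$ with the following property. Fix $\varepsilon>0$ and suppose that
$$
(\log p)^{C_0}\le m\le p/(\log p)^{C_0},\qquad (6+\varepsilon)m\le d\le p .
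$$
Let $G\sim\mathcal G(p,d/p)$ be independent of $X$. Under Assumption 2.1, with probability tending to one:

(a) there is $\Omega\succeq0$ in $\mathcal H_G$, of rank $p-m$, with $\Omega X=0$, so $\hat\Theta_{G,0}$ does not exist;

(b) $\hat S$ is the only positive semi-definite matrix that agrees with $\hat S$ on $G$;

(c) for either penalty, $\hat\Theta_{G,\lambda}^{-1}\to\hat S$ as $\lambda\downarrow0$.

*Proof.* See the Supplementary Material. ∎

Part (c) says that the graph supplies no regularisation of its own. Even when almost all entries of $\Theta$ are set to zero, removing the penalty returns the singular periodogram.

We construct $\Omega$ from a centred Neumann series, as in Candès and Tao (2010). The new ingredient is a bound on the operator norm of the whole series with no loss in the leading constant.

### 3.2 A Matching Upper Bound

**Proposition 3.2.** For each $\varepsilon>0$ there is an integer $g$ with the following property. Suppose that $m\ge(\log p)^{10}$ and that the deterministic graph $G$ satisfies:

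- **A1.** Its maximum degree is at most $(6-\varepsilon)m$.
- **A2.** After deleting a matching, possibly empty, it has no cycle of length at most $g$.

Under Assumption 2.1, $\hat\Theta_{G,0}$ exists with probability tending to one, uniformly over such graphs.

*Proof.* See the Supplementary Material. ∎

Some condition like A2 is needed, because a clique of degree $d$ requires $d+1$ tapers. Together, the two propositions locate the transition.

**Corollary 3.1.** Suppose that $(\log p)^{C_0}\le m=p^{o(1)}$ and $d/m\to\gamma$. Let $G\sim\mathcal G(p,d/p)$ be independent of $X$. Under Assumption 2.1,
$$
\mathbb P(\hat\Theta_{G,0}\text{ exists})\longrightarrow
\begin{cases}1,&\gamma<6,\\0,&\gamma>6.\end{cases}
$$

*Proof.* For $\gamma>6$ apply Proposition 3.1. For $\gamma<6$, Chernoff's inequality gives A1 for some $\varepsilon>0$. Two intersecting cycles of length at most $g$ contain a subgraph with at most $2g$ vertices and one more edge than vertices. The expected number of such subgraphs is $O(m^{2g+1}/p)\to0$. So, with probability tending to one, the short cycles are disjoint, and deleting one edge from each gives A2. ∎

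The model has about $pd$ real parameters and $X$ consists of $2pm$ real numbers. Their ratio at the transition is three.

**Remark 3.1.** The graph $G$ may be taken to be the true graph, provided its edges are weak. If $m\le p$ and $\Theta=I+p^{-2}A_G$, where $A_G$ is the adjacency matrix, the law of $X$ is within Kullback–Leibler divergence $O(1/p)$ of that for $S=I$. All the conclusions therefore persist.

The non-existence half of Corollary 3.1 also holds for any deterministic $\Theta$ with $o(p)$ edges, whether or not these are added to $G$. To see this, apply Proposition 3.1 to the nodes that are isolated in the true graph, and extend $\Omega$ by zeros.

## 4 Discussion

For independent processes on sparse random graphs, in the range of Corollary 3.1, the constraint lowers the requirement $m\ge p$ to $m\approx d/6$, and no further. This is a statement about existence. It does not imply accurate estimation just above the threshold, and it is not a lower bound for estimators with a positive penalty.

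Several cases remain open. We do not know how the threshold moves when the true edges are strong, and our existence proof does not cover random graphs whose degree is an arbitrary fixed power of $p$. We have not treated bounded $m$, finite recording length or real-valued data.

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3:224–294.

Banks, J. and Trevisan, L. (2019). Vector colorings of random, Ramanujan, and large-girth irregular graphs. arXiv preprint.

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M. and Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability*, 34.

Blekherman, G. and Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. *Discrete & Computational Geometry*, 61:303–324.

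Brillinger, D. (1972). The spectral analysis of stationary interval functions. *Proceedings of the Sixth Berkeley Symposium*, 1:483–513.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 20:263–270.

Candès, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9:717–772.

Candès, E. J. and Recht, B. (2013). Simple bounds for recovering low-complexity models. *Mathematical Programming*, 141:577–589.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48:27–42.

Candès, E. J. and Tao, T. (2010). The power of convex relaxation: near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56:2053–2080.

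Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264:773–795.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika*, 51:157–172.

Deb, N., Kuceyeski, A. and Basu, S. (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.

Ding, L. and Chen, Y. (2020). Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Transactions on Information Theory*, 66:7274–7301.

Donoho, D. L., Gavish, M. and Montanari, A. (2013). The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 110:8405–8410.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli*, 24:386–407.

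Matsumoto, S. and Novak, J. (2013). Jucys–Murphy elements and unitary matrix integrals. *International Mathematics Research Notices*, 2013:362–397.

Pinkney, C., Euán, C., Gibberd, A. and Shojaie, A. (2024). Regularised spectral estimation for high-dimensional point processes. arXiv:2403.12908.

Talagrand, M. (1996). A new look at independence. *Annals of Probability*, 24:1–34.

Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics*, 40:238–261.

Wang, L., Shen, L. and Zhou, Z. (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.

Weiss, Y. and Freeman, W. T. (2001). Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, 13:2173–2200.

---

# Supplementary Material

## S1 Introduction

We prove Proposition 3.1, then the moment bound on which it rests, and finally Proposition 3.2. Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. An event has *overwhelming probability* if its complement has probability $O(p^{-C})$ for every fixed $C$. We always take $p$ sufficiently large.

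## S2 Proofs

### S2.1 Proof of Proposition 3.1

Parts (a) and (b) persist when edges are added, and we will deduce (c) from (b). We may therefore take $d=\gamma m$ with $\gamma\in(6,7]$ fixed. Put
$$
q=d/p,\qquad \rho=m/p,\qquad \mu=m/(1-\rho),\qquad \gamma_1=d/\mu .
$$
Let $P$ be the orthogonal projector onto the column space of $X$. We can write $P=U\operatorname{diag}(I_m,0)U^H$, where $U$ is a Haar unitary matrix independent of $G$. Define
$$
W=\frac{P-\rho I}{1-\rho},\qquad
\Xi_{ij}=q^{-1}\mathbf 1\{ij\in G\}-1\quad(i\ne j),\qquad \Xi_{ii}=0 .
$$
Then $\operatorname{Tr}W=0$, $\|W\|=1$, $\|W\|_F^2=\mu$ and $I-W=(I-P)/(1-\rho)$. On Hermitian matrices with zero diagonal, consider the linear map
$$
\mathcal MZ=\Xi\circ(WZW-WZ-ZW).
$$

**Lemma S1.** Let $k=r=\lceil\log^2p\rceil$ and $\theta\in[1,1.1]$, and let $c_0,\dots,c_r$ be real with $|c_t|\le\theta^t$. Let $H=UAU^H$, where $A$ is deterministic and Hermitian with $\operatorname{Tr}A=0$, $\|A\|\le1$ and $\|A\|_F^2\le\mu$. If $C_0$ is large enough, then for an absolute constant $C$,
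$$
\mathbb E\operatorname{Tr}\Big[\Big\{\sum_{t=0}^rc_t\mathcal M^t(\Xi\circ H)\Big\}^{2k}\Big]\le p(\log p)^C(2s)^{2k},
\qquad s=(\gamma_1-2\theta^2)^{-1/2}.
$$

By Markov's inequality, the matrix in braces has norm at most $2s+o(1)$ with overwhelming probability. We use this twice.

First take $\theta=1.1$, $c_r=\theta^r$ and all other $c_t=0$. Let $A$ run through $E_{ab}+E_{ba}$ and $\mathrm i(E_{ab}-E_{ba})$ for $a<b$, and $E_{aa}-E_{pp}$ for $a<p$, where the $E_{ab}$ are matrix units. By linearity,
$$
\|\mathcal M^r(\Xi\circ H)\|_F\le 2p^3\,1.1^{-r}\|H\|_F
$$
simultaneously for all traceless Hermitian $H$. Every Hermitian $Z$ with zero diagonal equals $\Xi\circ H$ for such an $H$ with $\|H\|_F\le\|Z\|_F$. Hence $\mathcal M^r$ has norm at most $1/p$ with respect to $\|\cdot\|_F$. It follows that
$$
Z(H)=\sum_{t\ge0}\mathcal M^t(\Xi\circ H)
$$
converges for every Hermitian $H$.

Next take $\theta=1$ and $H=W$, and apply the lemma to $Z'=\sum_{t<r}\mathcal M^t(\Xi\circ W)$. Since $Z(W)=\sum_{l\ge0}\mathcal M^{rl}Z'$, we obtain
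$$
\|Z(W)\|\le\frac2{\sqrt{\gamma-2}}+o(1)<1-\rho. \tag{S.1}
$$

For $Z=Z(H)$, put $F=H+WZW-WZ-ZW$, so that $Z=\Xi\circ F$. As $\Xi_{ij}=-1$ on non-edges,
$$
Y(H):=F+Z=H+(I-W)Z(H)(I-W)\in\mathcal H_G. \tag{S.2}
$$
Therefore
$$
\Omega=I-Y(W)=(1-\rho)^{-2}(I-P)\{(1-\rho)I-Z(W)\}(I-P)
$$
belongs to $\mathcal H_G$. By (S.1), it is positive semi-definite with kernel equal to the column space of $X$. This proves (a).

Suppose that $\Sigma\succeq0$ agrees with $\hat S$ on $G$. Then $\operatorname{Tr}(\Omega\Sigma)=0$, so $\Delta=\Sigma-\hat S$ satisfies $\Delta=P\Delta P$. Since $\Delta$ is orthogonal to $\mathcal H_G$, (S.2) gives $0=\operatorname{Tr}\{Y(\Delta)\Delta\}=\|\Delta\|_F^2$. This proves (b).

Finally, the optimality conditions show that $\hat\Theta_{G,\lambda}^{-1}$ differs from $\hat S$ by at most $\lambda$ on each edge and diagonal entry. These positive definite matrices are thus bounded as $\lambda\downarrow0$, and by (b) their only limit point is $\hat S$. ∎

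### S2.2 Proof of Lemma S1

We count walks in the manner of Füredi and Komlós (1981). Constants in $O(\cdot)$ are absolute in this subsection.

**Step 1: expansion into diagrams.**

Expand $\mathcal M^t$ into words $w$ of length $t$ in the letters $\mathsf L,\mathsf R,\mathsf B$, which stand for multiplication by $W$ on the left, on the right and on both sides. An entry of the resulting matrix is a sum of products along a path of indices. We record the product by a *strip*, which is a path together with some chords.

- The empty word has one *step*, carrying an entry of $H$, and one *chord* joining the ends of that step, carrying an entry of $\Xi$.
- Each letter adds a step carrying $W$ at the left end, the right end or both ends. It then adds a chord joining the ends of the new path.

The last chord is the *outer chord*. Within a strip, the chords at a given position lead to consecutive positions, all on the same side. We call this interval the *fan* of the position. Each step lies in at most one fan. Reflecting a strip exchanges $\mathsf L$ and $\mathsf R$.

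The trace joins $2k$ strips into a closed path. The end positions of the strips are called *junctions*. Let there be $N$ steps, $n$ chords and $b=N-n$ letters $\mathsf B$. Step $a$ runs from position $a-1$ to position $a$, and positions $N$ and $0$ are identified. Note that $N\le M:=4k(r+1)$.

For $N\le p$, the Weingarten formula (Collins and Śniady, 2006) reads
$$
\mathbb E\prod_{a=1}^N(UA_aU^H)_{i_{a-1}i_a}
=\sum_{\sigma,\pi\in S_N}\operatorname{Tr}_\sigma(A_1,\dots,A_N)\operatorname{Wg}(\sigma^{-1}\pi)\prod_a\mathbf 1\{i_a=i_{\pi(a)-1}\}.
$$
Here $\operatorname{Tr}_\sigma$ is the product of the traces along the cycles of $\sigma$. Moreover, $\operatorname{Wg}(\tau)=\sum_{J\ge0}(-1)^Jp^{-N-J}n_J(\tau)$, where $n_J(\tau)$ is at most the number of ordered factorisations of $\tau$ into $J$ transpositions (Matsumoto and Novak, 2013).

In our case, a fixed point of $\sigma$ contributes zero, and any other cycle contributes at most $\mu$ in modulus. Also $\mathbb E\Xi_{ij}=0$ and $|\mathbb E\Xi_{ij}^l|\le q^{1-l}$.

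Group the positions into *blocks* according to equality of their indices. A *diagram* consists of the words, the partition into blocks, a permutation $\sigma$ of the steps without fixed points, and transpositions $\tau_1,\dots,\tau_J$. With $\pi=\sigma\tau_1\cdots\tau_J$, we require that:

1. each step $a$ ends in the block where step $\pi(a)$ begins;
2. the two ends of each chord lie in different blocks;
3. each chord is *matched*, meaning that another chord joins the same two blocks.

All other terms vanish. Let $v$ be the number of blocks, $e$ the number of pairs of blocks joined by chords, and $f$ the number of cycles of $\sigma$. Apart from the coefficients $c_t$, a diagram contributes at most
$$
p^{v-N-J}\mu^fq^{e-n}. \tag{S.3}
$$

**Step 2: the defect of a diagram.**

Define
$$
u=N/2-f,\quad u'=n/2-e,\quad \beta=e+1+b-v,\quad \delta=N+1+J-v-f .
$$
These satisfy
$$
\delta=u+u'+\beta+J-b/2. \tag{S.4}
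$$
Clearly $u,u'\ge0$. The permutations $\pi$ and $a\mapsto\pi(a)-1$ differ by an $N$-cycle, so together they have at most $N+1$ cycles. They have at least $f-J$ and $v$ cycles respectively, so $\delta\ge0$.

The chords define a graph on the blocks, with $c$ components, say, and $v\le e+c$. Each letter $\mathsf B$ links the component of the chord it adds to that of the preceding chord. These links form a connected multigraph $\mathcal B$ with $c$ vertices and $b$ edges. Its cycle space has dimension $b-c+1\le\beta$. In particular, $\beta\ge0$.

Call $D=\beta+J+\delta$ the *defect*, and put $\zeta=\max(\mu/p,1/\mu)$. The quantity (S.3) equals
$$
p\,(\mu/p)^{\beta+J}\mu^{-\delta}\gamma_1^{e-n}\le p\,\gamma_1^{-n/2}\zeta^D. \tag{S.5}
$$

We claim that
$$
b\le14D,\qquad u+u'\le8D. \tag{S.6}
$$
Call a letter $\mathsf B$, and each of its two steps, *plain* if its edge lies on no cycle of $\mathcal B$ of length at most four. Loops and double edges count as cycles. At most $4\beta$ letters are not plain, because short cycles chosen successively, each containing a new edge, are linearly independent.

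Call a cycle of $\sigma$ *untouched* if no $\tau_i$ moves any of its steps. At most $2J$ cycles are touched. By condition 1, an untouched cycle is a closed walk on the blocks, and so projects to a closed walk in $\mathcal B$.

Suppose an untouched cycle has length $\ell\le4$ and contains a plain step. It must contain the other step of the same letter. By condition 2, these two steps cannot be consecutive in either order. So $\ell=4$, and the remaining two steps stay within components and are not plain.

Thus every cycle, except possibly a touched one of length at most four, has $\ell/2-1$ at least $0.3$ times its number of plain steps. Summing gives $u\ge0.3(2b-8\beta-8J)$. By (S.4), $\delta\ge0.1b-1.4(\beta+J)$, which is enough for the first bound in (S.6). The second follows from $u+u'\le\delta+b/2$.

Give a word $w$ with $b(w)$ letters $\mathsf B$ the weight
$$
\phi(w)=\theta^{|w|}\gamma_1^{-(|w|+1)/2}\zeta^{b(w)/28}.
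$$
By (S.5) and (S.6), the expectation in the lemma is at most
$$
p\sum_{\text{diagrams}}\zeta^{D/2}\prod_{\text{strips}}\phi(w). \tag{S.7}
$$
Since $\zeta\to0$ and $2\theta<\sqrt6$, summing geometric series gives
$$
\sum_w\phi(w)=O(1),\qquad \sum_{w:\,b(w)=0}\phi(w)^2\le s^2. \tag{S.8}
$$

**Step 3: almost all steps lie in a forest.**

Two steps are *partners* if they form an untouched 2-cycle of $\sigma$. Partners join the same blocks in opposite directions. At most $6u+4J=O(D)$ steps have no partner.

Follow the path from position $0$. Call two partners *good* if the earlier one enters a block not visited before, and call all other steps *bad*. There are $v-1\ge N/2-u'-\beta$ first entries, so there are $O(D)$ bad steps. The good pairs form a forest on the blocks, each edge of which is traversed once in each direction. We will use the following observation.

> (F) If two positions in a run of good steps lie in the same block, then some position between them lies in a block that the run visits only once.

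Indeed, the closed walk between the two positions uses up the edges of a subtree. A leaf of this subtree other than the starting block is visited once by the closed walk, and the rest of the run cannot reach it.

Call a position a *singleton* if it forms a block by itself. Its chords must be matched with one another. If it is not a junction, every block in its fan therefore occurs there at least twice. By (F), its fan contains a bad step. Hence only $O(D)$ singletons are not junctions.

**Step 4: removing folded pairs.**

Consider adjacent strips $[x,a]$ and $[a,y]$, where $a\ne0$. Call them a *folded pair* if:

- their words are reflections of each other and contain no $\mathsf B$;
- reflected steps are partners, and $x$ and $y$ lie in the same block;
- the other blocks that they visit are exactly the sets $\{a-l,a+l\}$, for $0\le l<a-x$.

We claim that all but $O(D+1)$ singleton junctions are centres of folded pairs. Discard position $0$, and any junction whose two strips contain a bad step or a letter $\mathsf B$. Also discard a junction if some bad step ends in a block first entered during its two strips. This discards $O(D+1)$ junctions. Let $a$ be a remaining singleton junction, and write $\sim$ for membership of the same block.

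The chords at $a$ are matched with one another. By (F), neither of its two fans repeats a block. So $x\sim y_1$ for some $y_1$ in the right fan, and $y\sim x_1$ for some $x_1$ in the left fan. If $x\not\sim y$, the walk through $x,x_1,y_1,y$ would cross an edge of the forest twice in the same direction. Hence $x\sim y$.

The two strips thus traverse every edge of a subtree twice, and its non-root blocks are first entered during these strips. The first later return to one of those blocks would be a bad step, which we have excluded. Each non-root leaf is therefore a singleton. By Step 3, the only possible one is $a$. So the subtree is a path, and the two strips traverse it in opposite directions.

Every chord of either strip has an end in a non-root block, so it can only be matched with its reflection. The words are therefore reflections of each other, proving the claim.

Delete a folded pair, identifying $x$ with $y$. If each strip has $l$ steps, then $N$ and $n$ fall by $2l$, and $v,e,f$ fall by $l$. The result is a diagram with fewer strips and the same defect, to which Steps 2 and 3 still apply. Repeat until no folded pair remains, and call the result, possibly empty, the *core*.

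There are at most $4^k$ deletion patterns. Indeed, the set of second members of the deleted pairs determines the pairing, as for brackets. The original diagram is determined by the pattern, the core and one word for each deleted pair. By (S.8), summing over that word contributes at most $s^2$.

**Step 5: counting cores.**

A core has $O(D+1)$ singletons. Moreover,
$$
\sum_{\text{blocks}}(\text{size}-2)=N-2v\le O(D),
$$
so only $O(D+1)$ positions lie in blocks of size at least three.

Call a position *regular* if its block has size two, does not contain $0$ and meets only good steps. All but $O(D+1)$ positions are regular. Write $x'$ for the other position in the block of a regular position $x$.

If $x<x'$, the step into $x'$ is not a first entry, so its partner is the step out of $x$. The step into $x$ is then the partner of the step out of $x'$. Thus $\sigma(x+1)=\sigma(x)-1$ at every regular position.

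Given its words, a core is consequently determined by the irregular positions, their partition, the values of $\sigma$ on the steps leaving them, and the $J\le D$ transpositions. There are at most
$$
M^{O(D+1)} \tag{S.9}
$$
possibilities.

It remains to sum over the words. Call two strips *twins* if they contain no $\mathsf B$, consist of regular positions, and are exchanged, together with their chords, by $x\mapsto x'$. We show that all but $O(D+1)$ strips have a twin.

Take five consecutive strips that consist of regular positions and contain no $\mathsf B$. On this run, $(x+1)'=x'-1$. No position of the run has its image in the run, since moving inwards would give $x'=x$ or $x'=x+1$. The latter is impossible because a good step joins different blocks.

A chord $(x,y)$ in the middle three strips can therefore only be matched with $(x',y')$. Applying this to their outer chords shows that the images of the two ends of the middle strip have chords on both sides. These images must be junctions. So the image of the middle strip is a strip with the reflected word, and is its twin.

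Consecutive twinned strips have consecutive twins in reverse order. Hence there are $M^{O(D+1)}$ ways to choose which strips are twins. By (S.8), each pair of twins contributes at most $s^2$ to the sum over words, and each remaining strip contributes $O(1)=O(s)$. With (S.9), the cores with $h$ strips and defect $D$ have total word weight at most $s^hM^{O(D+1)}$.

Combining this with Step 4 bounds (S.7) by
$$
p\,4^ks^{2k}\sum_{D\ge0}\zeta^{D/2}M^{O(D+1)}.
$$
Here $M=O(\log^4p)$ and $\zeta\le2(\log p)^{-C_0}$. For a large enough absolute $C_0$, the sum is at most $(\log p)^C$. ∎

### S2.3 Proof of Proposition 3.2

We may assume that $\varepsilon\le1$ and $m<p$. Rescale the rows $x_i$ of $X$ to be independent uniform unit vectors in $\mathbb C^m$. Let $G'$ be the graph left after deleting the matching in A2, and put
$$
d=\lfloor(6-\varepsilon)m\rfloor,\qquad \gamma=d/m,\qquad \tau=\frac{\log p}{\sqrt m},\qquad \eta=2\tau\log p .
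$$
Note that $\eta+\sqrt d\,\eta^2\to0$. Constants may now depend on $\varepsilon$.

**Lemma S2.** There is $\nu\in(1,2)$, depending only on $\varepsilon$, such that the following holds with overwhelming probability if $g$ is large enough. For some $A\in\mathbb C^{p\times m}$, the matrix $R=XX^H+AX^H+XA^H$ satisfies
$$
R_{ii}=1,\qquad \sum_{j:\,ij\in G'}|R_{ij}|^2\le\nu^2\quad\text{for all }i,\qquad \max_{ij\in G}|R_{ij}|\le\eta. \tag{S.10}
$$

**Lemma S3.** If $g$ is large enough in terms of $\nu\in(1,2)$, every Hermitian $R$ satisfying (S.10) agrees on $G$ with a positive definite matrix $\Sigma$.

These lemmas prove the proposition. If $\Omega\succeq0$ lies in $\mathcal H_G$ and $\Omega X=0$, then $\operatorname{Tr}(\Omega\Sigma)=\operatorname{Tr}(\Omega R)=0$. Hence $\Omega=0$, and Lemma 2.1 applies.

*Proof of Lemma S2.* We construct $A$ by a fixed number of rounds of local least squares, a form of Gaussian belief propagation (Weiss and Freeman, 2001). Attach infinite trees to $G'$ to make it $d$-regular, and give the new vertices independent uniform unit vectors. Only polynomially many vertices will be used.

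*Local independence.* For neighbours $i$ and $j$, write
$$
w_{ij}=x_ix_j^H,\qquad s_{ij}=(1-|w_{ij}|^2)^{1/2},\qquad x_j=w_{ji}x_i+s_{ij}\xi_{ij},
$$
where $\xi_{ij}$ is a unit vector orthogonal to $x_i$. Let $\Pi_i$ be the orthogonal projector of $\mathbb C^d$ onto
$$
\{(a\xi_{ij}^H)_j:a\perp x_i\},
$$
and put $h_{ij}=\Pi_i(j,j)$. This projector depends only on the Gram matrix of the $\xi_{ij}$ at $i$.

On a ball that is a tree, the edge variables $w_{ij}$ and the Gram matrices at interior vertices are mutually independent. To see this, expose the vectors outwards from the root. At a vertex $i$, its children have independent $w_{ij}$ and independent uniform directions $\xi_{ij}$ in $x_i^\perp$. By rotation invariance, the Gram matrix of these directions and the direction to the parent has a law that does not depend on the past.

With overwhelming probability, all inner products between distinct vectors in use are at most $\tau$ in modulus. In addition, $h_{ij}=1/\gamma+o(1)$ uniformly, and the matrix with rows $\xi_{ij}$ has least singular value at least one on $x_i^\perp$. The last two statements follow by comparison with a $d\times(m-1)$ Gaussian matrix with entry variance $1/m$. Its row norms concentrate at one, its leverages are $\operatorname{Beta}(m-1,d-m+1)$, and its least singular value is at least $\sqrt\gamma-1-o(1)$.

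Put $z_{ij}=(w_{ij}/s_{ij})\mathbf 1\{|w_{ij}|\le\tau\}$. These variables are centred and bounded by $2\tau$. Since $|w_{ij}|^2\sim\operatorname{Beta}(1,m-1)$, their variance is at most $v_0=1/(m-2)$.

*The iteration.* Starting from $b^0_{ij}=0$, define
$$
y^t_{ij}=z_{ij}+\overline{b^t_{ji}},\qquad
b^{t+1}_{ij}=-\frac1{1-h_{ij}}\sum_{l\ne j}\Pi_i(j,l)\,y^t_{il}.
$$
Fix an integer $K$, and let the row $a_i\perp x_i$ of $A$ be determined by
$$
a_i\xi_{ij}^H=-(\Pi_iy_i^K)_j=(1-h_{ij})b^{K+1}_{ij}-h_{ij}y^K_{ij}.
$$
Then $R_{ii}=1$. On edges of $G'$ with $|w_{ij}|\le\tau$, substitution gives $R_{ij}=s_{ij}\tilde R_{ij}$, where
$$
\begin{aligned}
\tilde R_{ij}={}&(1-h_{ij}-h_{ji})\big(z_{ij}+b^K_{ij}+\overline{b^K_{ji}}\big)\\
&+(1-h_{ij})\big(b^{K+1}_{ij}-b^K_{ij}\big)+(1-h_{ji})\overline{\big(b^{K+1}_{ji}-b^K_{ji}\big)}.
\end{aligned}\tag{S.11}
$$

Take $g\ge2K+8$, so that the ball of radius $K+3$ about a given vertex $i$ is a tree. Condition on the projectors at its interior vertices, on the event that all their diagonal entries are $1/\gamma+o(1)$.

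The variable $b^t_{ij}$ is a real-linear function of the $z$ variables on the side of the edge $ij$ that contains $i$. The summands defining $b^{t+1}_{ij}$ are therefore independent and centred. Their squared coefficients sum to
$$
\frac{h_{ij}}{1-h_{ij}}\le\alpha,\qquad \alpha=\frac{1+o(1)}{\gamma-1}<\frac13 .
$$
By induction,
$$
\mathbb E|b^t_{ij}|^2\le\frac{v_0\alpha}{1-\alpha},\qquad
\mathbb E|b^{t+1}_{ij}-b^t_{ij}|^2\le v_0\alpha^{t+1}.
$$
The variables $z_{ij}$, $b^K_{ij}$ and $b^K_{ji}$ are independent, with total variance at most $(1+o(1))v_0\gamma/(\gamma-2)$. Since $dv_0=\gamma+o(1)$ and $(1-2/\gamma)^2\gamma^2/(\gamma-2)=\gamma-2$, equation (S.11) yields
$$
\Big(\mathbb E\sum_j|\tilde R_{ij}|^2\Big)^{1/2}\le\sqrt{\gamma-2}+2\sqrt6\cdot3^{-(K+1)/2}+o(1).
$$
As $\gamma-2\le4-\varepsilon$, we can fix $K$ and then $\nu\in(1,2)$ so that the right side is below $\nu$ by a fixed margin.

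We now use Talagrand's (1996) inequality. A convex $1$-Lipschitz function of independent variables bounded by $2\tau$ exceeds its mean by $t$ with probability at most $C\exp(-ct^2/\tau^2)$. Each round of the iteration has bounded Euclidean operator norm. The inequality therefore applies, with adjusted constants, to $\|\tilde R_{i\cdot}\|_2$, $|\tilde R_{ij}|$ and $\|y_i^K\|_2$. It gives (S.10) on $G'$, and $\|a_i\|_2\le\|y_i^K\|_2=O(1)$, with overwhelming probability.

*Edges of the matching.* For such an edge $ij$, it suffices to show that $a_ix_j^H=O(\tau)$. This is immediate if $j$ lies outside the ball that determines $a_i$, because $x_j$ is then independent of $a_i$.

Otherwise, let $l\ne j$ be the neighbour of $i$ on the path to $j$ in that ball. Apply an independent Haar unitary map of $\{x_i,x_l\}^\perp$ to all the vectors in the branch beyond $l$. This preserves the joint law of the vectors in the ball, the edge variables, the projectors and $a_i$. The component of $x_j$ in $\{x_i,x_l\}^\perp$ therefore has a uniform direction given $a_i,x_i,x_l$. Its remaining component has norm $O(\tau)$. So $a_ix_j^H=O(\tau)$ with overwhelming probability. ∎

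*Proof of Lemma S3.* The construction follows the use of non-backtracking paths for vector colourings by Banks and Trevisan (2019). Choose an integer $L$ with $\nu(L+1)<2L$, and take $g\ge6L+2$.

Give the edge $ij$ of $G'$ the weight $R_{ij}/\nu$. Attach weighted trees so that the squared moduli of the weights at every vertex sum to exactly one, with every weight at most $\eta$ in modulus. The weight of a path is the product of its edge weights. For the non-backtracking paths of length $\ell$ from any vertex, the squared moduli of the weights have sum in
$$
[(1-\eta^2)^\ell,1]. \tag{S.12}
$$
This remains true if one choice of first edge is forbidden.

Let $V_{iu}$ be the weight of the shortest path from $i$ to $u$ if its length is at most $L$, and zero otherwise, with $V_{ii}=1$. Let $Q\succeq0$ be the restriction of $(\nu/2L)VV^H$ to the original vertices. By (S.12),
$$
Q_{ii}\le\nu(L+1)/(2L)<1 .
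$$

If $ij\in G'$ and $u$ is at distance $\ell<L$ from $j$, on the side of $j$, then $V_{iu}\overline{V_{ju}}=(R_{ij}/\nu)|V_{ju}|^2$. The side of $i$ is symmetric. Summing with (S.12) gives
$$
Q_{ij}=R_{ij}\{1+O(\eta^2)\}.
$$

For any other distinct $i$ and $j$, either $Q_{ij}=0$ or they are joined by a unique path of length at most $2L$. In the latter case, each non-zero term $V_{iu}\overline{V_{ju}}$ is the weight of that path times the squared modulus of the weight of a branch from it. Hence $Q_{ij}=O(\eta)$.

Let $E\in\mathcal H_G$ agree with $R-Q$ on $G$. Its diagonal is bounded below by a positive constant. Its absolute off-diagonal row sums are $O(\sqrt d\,\eta^2+\eta)=o(1)$. So $E\succ0$, and $\Sigma=Q+E$ has the required properties. ∎
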